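\documentclass[reqno]{amsart}
\usepackage{amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\numberwithin{equation}{section}

\begin{document}

\title[The advantage of orthogonal spherical smoothing]{On the exponential advantage of orthogonal spherical smoothing over deterministic methods for nonlinear least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how much a derivative-free method for smooth nonlinear least squares problems gains from random directions. With $n$ unknowns and evaluation errors at most $\delta$, the number of evaluations needed to reach gradient norm $\epsilon$ is, up to polynomial factors, $\exp(\Theta(n\delta/\epsilon^2))$ for deterministic algorithms and $\exp(\Theta(n\delta^2/\epsilon^4))$ for randomized ones. One Levenberg-Marquardt algorithm attains both bounds, with a fixed and a randomly rotated stencil respectively. It is also shown that a gap remains without noise. On a class of smooth and stable problems, orthogonal spherical smoothing finds the global minimizer with $O(n\ln(1/\epsilon))$ evaluations, while every deterministic algorithm needs $\exp(\Omega(n/\ln^4n))$, even with exact derivatives.
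\end{abstract}

\maketitle

\section{Introduction}

Fitting a simulation model to data leads to least squares problems whose residuals can be evaluated but not differentiated. We study
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)=\frac12\|r(x)\|^2,
\end{equation}
where $n\ge3$, $r:\R^n\to\R^m$ is continuously differentiable with Jacobian $J$, and $\|\cdot\|$ is the Euclidean or spectral norm. An evaluation at $x$ returns a vector $\tilde r(x)$ with
\begin{equation}\label{noise}
\|\tilde r(x)-r(x)\|\le\delta .
\end{equation}
The error may come from rounding or from an inner solver, and nothing else is assumed about it.

The classical methods for \eqref{prob} are deterministic. Brown and Dennis \cite{BD} inserted coordinate differences into the Levenberg-Marquardt (LM) method. Zhang et al.\ \cite{ZCS} and Cartis and Roberts \cite{CR} interpolated the residuals. Randomized methods instead take differences along directions that are uniform on the sphere \cite{FKM}, and possibly orthogonal to each other \cite{Kozak,FW}. Chen and Fan \cite{CF} combined this orthogonal spherical smoothing with the LM method and proved an $O(\epsilon^{-2})$ iteration bound with high probability. In their experiments, random frames solved more problems than coordinate differences. Their error bound contains a factor of order $\sqrt m\,n$, however, and shows no advantage of random frames.

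Whether there is such an advantage is the question in the title of Scheinberg's paper \cite{Sch}. Berahas et al.\ \cite{BCCS} showed that coordinate differences approximate a Lipschitz gradient with error $O(\sqrt{n\delta})$, and obtained weaker bounds for smoothing; see also the survey \cite{BCS}. Risteski and Li \cite{RL} found the noise level that randomized algorithms tolerate on Lipschitz convex functions. They used the fact that noise shifts the mean of the spherical estimator with radius $\gamma$ by only $O(\sqrt n\delta/\gamma)$. Loginov et al.\ \cite{Log} studied the admissible noise of random frames for highly smooth strongly convex functions. Concerning lower bounds for deterministic algorithms, Kornowski \cite{Kor} recently proved an exponential gap for nonsmooth nonconvex functions, and Peng et al.\ \cite{PTJ} a polynomial gap for smooth functions with low curvature trace. To our knowledge, no superpolynomial gap was known under the standard smoothness assumptions.

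In this paper, we answer the question for \eqref{prob}. Suppose that $r$ and $J$ are Lipschitz continuous, as in \cite{CF}. We show in Theorem \ref{main} that, after scaling and up to a factor $O(n\epsilon^{-2})$, the number of evaluations needed to obtain $\|\nabla f(x)\|\le\epsilon$ is
\[
e^{\Theta(n\delta/\epsilon^2)}\ \text{ for deterministic algorithms},\qquad
e^{\Theta(n\delta^2/\epsilon^4)}\ \text{ for randomized algorithms}.
\]
The same exponents govern the approximation of a single Jacobian. Hence, up to logarithms, a polynomial budget tolerates the noise level $\epsilon^2/n$ without randomness and $\epsilon^2/\sqrt n$ with it. Central coordinate differences attain the first level, and the central form of orthogonal spherical smoothing attains the second. On well-conditioned problems with zero residual, the gap is $2n+O(\ln(1/\delta))$ evaluations against $e^{\Omega(n)}$. Finally, we show in Theorem \ref{sep} that an almost exponential gap occurs on smooth problems even if $\delta=0$ and the deterministic algorithm is given exact derivatives.

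The rest of the paper proceeds as follows. Section \ref{sec2} constructs the approximate Jacobian matrices. Section \ref{sec3} states the LM algorithm and bounds its cost. The matching lower bounds are proved in Section \ref{sec4}, and problems without noise are treated in Section \ref{sec5}. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The constants are not optimized, and the gaps are asymptotic in $n$.

\section{Approximating Jacobian matrices via rotated stencils}\label{sec2}

In this section, we introduce a family of difference stencils and show that a random rotation removes the dimension from their truncation error.

Let $1\le q\le n$. Split the coordinates into $q$ nonempty blocks of size at most $\lceil n/q\rceil$, which span subspaces $E_1,\dots,E_q$. Let $S_j$ be a $\frac12$-net of the unit sphere of $E_j$. By the usual volume argument we may take $|S_j|\le5^{\dim E_j}$. Such unions of nets are known from the approximation of balls by polytopes \cite{Koc}. Put
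\[
\mathcal V=\{[v_1,\dots,v_q]\in\R^{n\times q}: v_j\in S_j\}.
\]
Then $|\mathcal V|\le5^n$, and every $V\in\mathcal V$ has orthonormal columns.

Given a point $x$ and a radius $\gamma>0$, define
\[
y(u)=\frac{\tilde r(x+\gamma u)-\tilde r(x-\gamma u)}{2\gamma}.
\]
Maps such as $y$ are applied to matrices column by column. For an orthogonal matrix $U=[u_1,\dots,u_n]$, let $\tilde J(x)$ be the solution of least Frobenius norm of the convex problem
\begin{equation}\label{JA}
\min_{A\in\R^{m\times n}}\ \max_{V\in\mathcal V}\|y(UV)-AUV\| .
\end{equation}
This takes at most $2q\,5^{\lceil n/q\rceil}$ evaluations. We count evaluations only, and not the work of solving \eqref{JA}. In the main case $q=n$ there is no such work. Here $S_j=\{\pm e_j\}$, only $2n$ evaluations are needed, and
\begin{equation}\label{OSS}
\tilde J(x)=\sum_{j=1}^n\frac{\tilde r(x+\gamma u_j)-\tilde r(x-\gamma u_j)}{2\gamma}\,u_j^T .
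\end{equation}
For $U=I$ this is the central difference matrix. For $U$ uniformly distributed on the orthogonal group $O(n)$, it is the central form of orthogonal spherical smoothing.

\begin{lemma}\label{norming}
For every $A\in\R^{m\times n}$, we have $\|A\|\le2\max_{V\in\mathcal V}\|AV\|$.
\end{lemma}

\begin{proof}
Write a unit vector as $z=\sum_ja_jz_j$ with unit vectors $z_j\in E_j$ and $\|a\|=1$. Choose $v_j\in S_j$ with $\|z_j-v_j\|\le\frac12$. Since the $E_j$ are orthogonal, $\|z-Va\|\le\frac12$. Hence $\|Az\|\le\|AV\|+\frac12\|A\|$, and the claim follows by maximizing over $z$.
\end{proof}

In particular, the objective in \eqref{JA} is coercive and $\tilde J(x)$ is well defined.

We use the following concentration inequality \cite[Theorem 5.17]{Mec}. If $U$ is uniform on one of the two components of $O(n)$ and the real function $F$ is $1$-Lipschitz in the Frobenius norm, then for $s\ge0$,
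\begin{equation}\label{conc}
\P(F(U)\ge\E F(U)+s)\le e^{-(n-2)s^2/24}\le e^{-ns^2/72}.
\end{equation}
The next proof combines it with a net, as in Milman's proof of Dvoretzky's theorem \cite{Mil}.

\begin{lemma}\label{key}
Let $\rho$ be an odd $1$-Lipschitz map from the unit sphere of $\R^n$ to $\R^m$. Let $U$ be uniform on $O(n)$ and $Z=\max_{V\in\mathcal V}\|\rho(UV)\|$. Then
\[
\P(Z\ge60)\le e^{-8n}\qquad\text{and}\qquad \E Z^3\le C .
\]
\end{lemma}

\begin{proof}
Fix $V\in\mathcal V$ and a unit vector $a\in\R^q$, and put $F(U)=\|\sum_ja_j\rho(Uv_j)\|$. By the Cauchy-Schwarz inequality,
\[
|F(U)-F(U')|\le\sum_j|a_j|\,\|(U-U')v_j\|\le\|U-U'\|_F .
\]
The law of $UV$ does not change when one column changes sign. Since $\rho$ is odd, the cross terms in $\E F^2$ vanish. Moreover, $\|\rho(u)\|=\frac12\|\rho(u)-\rho(-u)\|\le1$. Thus $\E F^2\le1$, and the mean of $F$ on each component of $O(n)$ is at most $\sqrt2$. By \eqref{conc},
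\[
\P(F\ge\tfrac32+s)\le e^{-ns^2/72}.
\]
The norm $\|\rho(UV)\|$ is at most twice the maximum of $\|\rho(UV)a\|$ over a $\frac12$-net of at most $5^q$ unit vectors $a$. A union bound over $V$ and $a$ gives
\[
\P(Z\ge3+2s)\le25^ne^{-ns^2/72}.
\]
Taking $s=28.5$ yields the first claim. For $s\ge28.5$ the right side is at most $e^{-s^2/144}$, which yields the second.
\end{proof}

\begin{theorem}\label{est}
Suppose that $\|J(z)-J(x)\|\le\Omega$ whenever $\|z-x\|\le\gamma$. Then, for every orthogonal $U$,
\begin{equation}\label{estF}
\|\tilde J(x)-J(x)\|\le4\sqrt q\,\Omega+4\sqrt q\,\frac\delta\gamma .
\end{equation}
If $U$ is uniform on $O(n)$, then with probability at least $1-e^{-8n}$,
\begin{equation}\label{estR}
\|\tilde J(x)-J(x)\|\le240\,\Omega+4\sqrt q\,\frac\delta\gamma .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{norming} and the optimality of $\tilde J(x)$ in \eqref{JA},
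\[
\|\tilde J(x)-J(x)\|\le2\max_V\|(\tilde J(x)-J(x))UV\|\le4\max_V\|y(UV)-J(x)UV\| .
\]
Write $y(u)-J(x)u=\rho(u)+\nu(u)$, where
\[
\rho(u)=\frac{r(x+\gamma u)-r(x-\gamma u)}{2\gamma}-J(x)u .
\]
By \eqref{noise}, $\|\nu(u)\|\le\delta/\gamma$, so $\|\nu(UV)\|\le\sqrt q\,\delta/\gamma$. The map $\rho$ is odd, and its Jacobian is $\frac12(J(x+\gamma u)+J(x-\gamma u))-J(x)$. Hence $\rho$ is $\Omega$-Lipschitz on the unit ball, and $\|\rho(UV)\|\le\sqrt q\,\Omega$. This proves \eqref{estF}. Bounding $\|\rho(UV)\|$ by Lemma \ref{key} instead proves \eqref{estR}.
\end{proof}

\begin{remark}
The symmetry in \eqref{OSS} is needed. For $r(x)=\frac12\|x\|^2$ and $\delta=0$, we may take $\Omega=\gamma$, while the one-sided formula of \cite{CF} with $n$ directions has error $\frac12\sqrt n\,\gamma$ for every frame.
\end{remark}

\section{Derivative-free LM algorithm and its evaluation cost}\label{sec3}

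In this section, we use these approximations in an LM algorithm. It has a version LM-F with a fixed stencil and a version LM-R with a rotated stencil.

\begin{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Derivative-free LM algorithm with a fixed or rotated stencil}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $1\le q\le n$, $\lambda>0$, $\epsilon_0\ge0$, a rule for the radii $\gamma_k$, $k:=0$.
\STATE Take $U=I$ (LM-F), or draw a new $U$ uniformly from $O(n)$ (LM-R).
\STATE Compute $J_k=\tilde J(x_k)$ by \eqref{JA} with radius $\gamma_k$, and $g_k=J_k^T\tilde r(x_k)$.
\STATE If $\|g_k\|<\epsilon_0$, return $x_k$.
\STATE Solve $(J_k^TJ_k+\lambda I)d_k=-g_k$.
\STATE Put $x_{k+1}=x_k+d_k$ and $k:=k+1$, and go to step 1.
\end{algorithmic}
\end{algorithm}

In this section and the next, we work under the following assumption.

\begin{assumption}\label{ass1}
(i) We have $x_0=0$, $\|r(0)\|\le1$, and
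\[
\|J(x)\|\le1,\qquad\|J(x)-J(z)\|\le\|x-z\|,\qquad\forall x,z\in\R^n .
\]
(ii) The tolerances satisfy $e^{-n}\le\epsilon\le\frac1{32}$ and $0<\delta\le10^{-6}\epsilon^2$.
\end{assumption}

Part (i) is only a normalization. If $r$ and $J$ have Lipschitz constants $\kappa_{lr}$ and $\kappa_{lj}$, and $R=\|r(x_0)\|>0$, then $z\mapsto r(x_0+\alpha z)/R$ satisfies (i) for $\alpha=\min\{R/\kappa_{lr},\sqrt{R/\kappa_{lj}}\}$.

\begin{lemma}\label{descent}
Suppose that Assumption \ref{ass1} holds, and let $\lambda=8$ and $\epsilon_0=\frac34\epsilon$. If $\|r(x_k)\|\le1$ and
\begin{equation}\label{acc}
\|J_k-J(x_k)\|\le\frac{\epsilon}{16},
\end{equation}
then either Algorithm \ref{alg} returns $x_k$ and $\|\nabla f(x_k)\|\le\epsilon$, or
$f(x_{k+1})\le f(x_k)-\frac3{128}\epsilon^2$.
\end{lemma}

\begin{proof}
We have $\|g_k-\nabla f(x_k)\|\le\frac\epsilon{16}(1+\delta)+\delta\le\frac\epsilon4$. This settles the case $\|g_k\|<\epsilon_0$.

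Otherwise $\|g_k-\nabla f(x_k)\|\le\frac13\|g_k\|$. Since $\|J_k\|^2\le2$,
\[
\|d_k\|\le\tfrac18\|g_k\|,\qquad g_k^Td_k\le-\tfrac1{10}\|g_k\|^2 .
\]
For any $z$,
\[
\nabla f(z)-\nabla f(x_k)=J(z)^T(r(z)-r(x_k))+(J(z)-J(x_k))^Tr(x_k)
\]
has norm at most $2\|z-x_k\|$. Therefore
\begin{align*}
f(x_{k+1})-f(x_k)&\le\nabla f(x_k)^Td_k+\|d_k\|^2\\
&\le\Big(-\frac1{10}+\frac1{24}+\frac1{64}\Big)\|g_k\|^2\le-\frac{\|g_k\|^2}{24}\le-\frac{3\epsilon^2}{128}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{upper}
Suppose that Assumption \ref{ass1} holds. Let $\lambda=8$, $\epsilon_0=\frac34\epsilon$ and $\chi=10^6\delta/\epsilon^2$.

{\rm(i)} With $q=\min\{n,\lfloor\chi^{-1}\rfloor\}$ and $\gamma_k=\epsilon/(128\sqrt q)$, LM-F returns a point with $\|\nabla f\|\le\epsilon$ after at most $Cn\epsilon^{-2}e^{Cn\delta/\epsilon^2}$ evaluations.

{\rm(ii)} With $q=\min\{n,\lfloor\chi^{-2}\rfloor\}$ and $\gamma_k=\epsilon/7680$, LM-R does so after at most $Cn\epsilon^{-2}e^{Cn\delta^2/\epsilon^4}$ evaluations, with probability at least $1-e^{-n}$.
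\end{theorem}

\begin{proof}
We apply Theorem \ref{est} with $\Omega=\gamma_k$. In case (i), the error is at most
\[
\frac\epsilon{32}+\frac{512\,q\delta}\epsilon\le\frac\epsilon{16}.
\]
In case (ii), conditionally on the past and with probability at least $1-e^{-8n}$, it is at most
\[
\frac\epsilon{32}+\frac{30720\sqrt q\,\delta}\epsilon\le\frac\epsilon{16}.
\]
As long as \eqref{acc} holds, $f$ decreases by Lemma \ref{descent}, so $\|r(x_k)\|\le1$ is preserved. Since $f(x_0)\le\frac12$, the algorithm returns a correct point within $22\epsilon^{-2}$ iterations. In case (ii), \eqref{acc} fails in one of these iterations with probability at most $22\epsilon^{-2}e^{-8n}\le e^{-n}$.

An iteration takes at most $1+2n\,5^{\lceil n/q\rceil}$ evaluations. Finally, $\lceil n/q\rceil\le1+2n\chi$ in case (i), and $\lceil n/q\rceil\le1+2n\chi^2$ in case (ii).
\end{proof}

\begin{remark}\label{remOSS}
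If $\delta\le10^{-6}\epsilon^2/\sqrt n$, then $q=n$ in (ii). In this case LM-R uses the explicit formula \eqref{OSS} and at most $22(2n+1)\epsilon^{-2}$ evaluations, for any $m$.
\end{remark}

\section{Worst-case complexity}\label{sec4}

In this section, we prove that both exponents in Theorem \ref{upper} are optimal.

\begin{definition}
A deterministic algorithm with budget $N$ evaluates $\tilde r$ at no more than $N$ points and then gives an output. Each point, and the output, is an arbitrary function of the earlier answers. A randomized algorithm may also depend, measurably, on a random seed.

Let $N_{\rm det}$ be the least budget with which a deterministic algorithm outputs $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$, for all $m$, all $r$ as in Assumption \ref{ass1} and all $\tilde r$ satisfying \eqref{noise}. Define $N_{\rm ran}$ in the same way for randomized algorithms with success probability at least $\frac23$.
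\end{definition}

The deterministic bound rests on the fact that a set of moderately many points lies close to a smooth and almost flat hypersurface. The thinness of small point sets was used by B\'ar\'any and F\"uredi \cite{BF} to show that deterministic volume computation is hard.

We need two known results. First, if $w$ is uniform on the unit sphere, then \cite[Lemma 2.2]{Ball}
\begin{equation}\label{cap}
\P(|w^Tz|>s\|z\|)\le2e^{-ns^2/2},\qquad z\in\R^n,\ s\ge0 .
\end{equation}
Second, let $\psi_0$ be a $\tau$-Lipschitz function on a Euclidean space and $\mu>0$. Its Lasry-Lions regularization
\begin{equation}\label{LL}
\psi_1(x)=\sup_z\inf_{z'}\Big\{\psi_0(z')+\frac{\|z'-z\|^2}{4\mu}-\frac{\|z-x\|^2}{2\mu}\Big\}
\end{equation}
is $\tau$-Lipschitz, has a $\mu^{-1}$-Lipschitz gradient, and satisfies $|\psi_1-\psi_0|\le\mu\tau^2$ \cite{LL,AA}.

\begin{lemma}\label{flat}
Let $0<\tau\le1$ and $h>0$. Let $X\subset\R^n$ with $0\in X$ and $|X|\le e^{n\tau^2/8}$. Then there are a unit vector $w$ and a function $\psi:\R^n\to\R$ such that

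{\rm(i)} $\psi(0)=0$, and $\psi(x)$ depends only on $Px$, where $P=I-ww^T$;

{\rm(ii)} $\|\nabla\psi\|\le\tau$, and $\nabla\psi$ is $(2\tau^2/h)$-Lipschitz;

{\rm(iii)} the function $t(x)=w^Tx-\psi(x)$ satisfies $|t(p)|\le h$ for all $p\in X$.
\end{lemma}

\begin{proof}
There are fewer than $\frac12e^{n\tau^2/4}$ pairs of points in $X$. By \eqref{cap}, some unit vector $w$ satisfies $|w^T(p-p')|\le\frac\tau{\sqrt2}\|p-p'\|$ for all $p,p'\in X$. Then $\|P(p-p')\|\ge\frac1{\sqrt2}\|p-p'\|$, and so
\[
|w^T(p-p')|\le\tau\|P(p-p')\|,\qquad\forall p,p'\in X .
\]
Hence McShane's extension
\[
\psi_0(z)=\min_{p\in X}\{w^Tp+\tau\|z-Pp\|\},\qquad z\in w^\perp,
\]
is $\tau$-Lipschitz and satisfies $\psi_0(Pp)=w^Tp$ on $X$. In particular, $\psi_0(0)=0$. Define $\psi_1$ on $w^\perp$ by \eqref{LL} with $\mu=h/(2\tau^2)$, so that $|\psi_1-\psi_0|\le h/2$. The function $\psi(x)=\psi_1(Px)-\psi_1(0)$ has all three properties.
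\end{proof}

\begin{lemma}\label{lowdet}
Suppose that Assumption \ref{ass1}{\rm(ii)} holds, and consider a deterministic algorithm whose budget satisfies $N+2\le e^{n\delta/(128\epsilon^2)}$. There are $r:\R^n\to\R^{n+1}$ as in Assumption \ref{ass1}{\rm(i)} and $\tilde r$ satisfying \eqref{noise} such that $r$ has a zero, but the output satisfies
\[
\|r(\hat x)\|\ge1-\delta\qquad\text{and}\qquad\|\nabla f(\hat x)\|>\epsilon .
\]
If the output is a matrix $A$ instead, then $\|A-J(0)\|>\epsilon$ for some admissible $r$ and $\tilde r$.
\end{lemma}

\begin{proof}
Run the algorithm with the answers $\bar r(x)=(2\epsilon x,1)$. Let $X$ consist of $0$, the evaluated points and the output point, if any. Apply Lemma \ref{flat} with
\[
\tau^2=\frac{\delta}{16\epsilon^2},\qquad h=\frac\delta{2\sqrt2\,\epsilon},
\]
and note that $\tau\le1/4000$. Define
\begin{equation}\label{hard}
r(x)=\bar r(x)-2\epsilon\,t(x)\,(w,1)=(2\epsilon Px,\ 1-2\epsilon w^Tx)+2\epsilon\,\psi(x)\,(w,1).
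\end{equation}
Then $r(0)=(0,1)$ and $r(w/(2\epsilon))=0$. With the linear isometry $Qx=(Px,-w^Tx)$,
\begin{equation}\label{hardJ}
J(x)=2\epsilon Q+2\epsilon\,(w,1)\nabla\psi(x)^T,\qquad\|J(x)-2\epsilon Q\|\le2\sqrt2\,\epsilon\tau .
\end{equation}
Thus $\|J\|\le1$, and $J$ has Lipschitz constant at most $2\sqrt2\,\epsilon\cdot2\tau^2/h=1$.

On $X$ we have $\|r-\bar r\|\le2\sqrt2\,\epsilon h=\delta$. So we may take $\tilde r=\bar r$ on $X$ and $\tilde r=r$ elsewhere, and the run of the algorithm does not change. The last component of $r(\hat x)$ is at least $1-\delta$. Since $J(\hat x)w=(0,-2\epsilon)$, we obtain $|w^T\nabla f(\hat x)|\ge2\epsilon(1-\delta)>\epsilon$.

Finally, $\bar r$ is itself admissible and leads to the same output as $r$. Applied to $w$, their Jacobians at $0$ differ by $2\epsilon(w,1)$, whose norm exceeds $2\epsilon$. No matrix is within $\epsilon$ of both.
\end{proof}

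For randomized algorithms, we let the noise cover the typical fluctuations of a random function, as in \cite{RL}. We use the oscillating part of Rastrigin's function.

\begin{lemma}\label{lowran}
Suppose that Assumption \ref{ass1}{\rm(ii)} holds. If a randomized algorithm with budget $N$ finds $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $\frac23$ on every admissible problem, then
\[
2N+1\ge\tfrac16\,e^{n\delta^2/(8192\epsilon^4)} .
\]
The same holds for finding $A$ with $\|A-J(0)\|\le\epsilon$.
\end{lemma}

\begin{proof}
Let $m=1$, let $\varphi_1,\dots,\varphi_n$ be independent and uniform on $[0,2\pi)$, and put
\[
r(x)=\frac12+\frac{64\epsilon^2}n\sum_{i=1}^n\cos\theta_i(x),\qquad\theta_i(x)=\frac{\sqrt n}{8\epsilon}\,e_i^Tx+\varphi_i .
\]
Then $|r-\frac12|\le\frac1{16}$, $\|\nabla^2r\|\le1$ and $\|\nabla r\|^2=\frac{64\epsilon^2}n\sum_i\sin^2\theta_i\le1$. So $r$ is admissible. Let $\tilde r(x)=\frac12$ if $|r(x)-\frac12|\le\delta$, and $\tilde r(x)=r(x)$ otherwise. Put $\beta=e^{-n\delta^2/(8192\epsilon^4)}$. For fixed $x$, Hoeffding's inequality gives
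\[
\P(|r(x)-\tfrac12|>\delta)\le2\beta,\qquad\P(\|\nabla r(x)\|\le4\epsilon)\le e^{-n/8}\le\beta .
\]

Fix the seed. Let $p_1,\dots,p_N$ and $\hat x$ be the evaluated points and the output when every answer is $\frac12$; in the second task, put $\hat x=0$. These points do not depend on $\varphi$. The event
\[
\mathcal E=\{|r(p_i)-\tfrac12|\le\delta\text{ for all }i,\ \ \|\nabla r(\hat x)\|>4\epsilon\}
\]
has probability at least $1-(2N+1)\beta$, and on $\mathcal E$ every answer is indeed $\frac12$.

On $\mathcal E$ the first task fails, because $\|\nabla f(\hat x)\|>\frac7{16}\cdot4\epsilon$. For the second task, add $\pi$ to all phases. This preserves their law, the event $\mathcal E$ and the output on $\mathcal E$, and it reverses $\nabla r(0)$. So the second task fails on at least half of $\mathcal E$. Averaging over the seed, we obtain $\frac23\le\frac12+(2N+1)\beta$ in both cases.
\end{proof}

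We can now state the first main result.

\begin{theorem}\label{main}
Let $e^{-n}\le\epsilon\le\frac1{32}$ and $0<\delta\le10^{-6}\epsilon^2$. Then
\begin{align*}
\exp\Big(c\,\frac{n\delta}{\epsilon^2}\Big)-2&\le N_{\rm det}\le\frac{Cn}{\epsilon^2}\exp\Big(C\,\frac{n\delta}{\epsilon^2}\Big),\\
\frac1{12}\exp\Big(c\,\frac{n\delta^2}{\epsilon^4}\Big)-1&\le N_{\rm ran}\le\frac{Cn}{\epsilon^2}\exp\Big(C\,\frac{n\delta^2}{\epsilon^4}\Big).
\end{align*}
The same bounds, without the factor $\epsilon^{-2}$, hold for computing $J(x_0)$ to accuracy $\epsilon$ in the spectral norm.
\end{theorem}

\begin{proof}
The lower bounds are Lemmas \ref{lowdet} and \ref{lowran}. The upper bounds follow from Theorem \ref{upper}, with the algorithm stopped after $22\epsilon^{-2}$ iterations. For the Jacobian, one iteration suffices by \eqref{acc}.
\end{proof}

For $\delta=10^{-6}\epsilon^2/\sqrt n$, orthogonal spherical smoothing needs $O(n\epsilon^{-2})$ evaluations by Remark \ref{remOSS}. Every deterministic method needs $e^{c\sqrt n}-2$, whatever stencils, interpolation sets or adaptive rules it uses. On well-conditioned problems the gap is even larger.

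\begin{example}
Suppose that $r(x^*)=0$, and that $\|J(x)d\|\ge\sigma\|d\|$ and $\|J(x)-J(z)\|\le\sigma/1000$ for all $x,z,d$, where $\sigma>0$. Compute one matrix $\tilde J=\tilde J(x_0)$ by \eqref{OSS}, with a random frame and $\gamma=500\sqrt n\,\delta/\sigma$. By \eqref{estR}, with probability at least $1-e^{-8n}$,
\[
\|\tilde J-J(z)\|\le(0.24+0.008+0.001)\sigma\le\sigma/4,\qquad\forall z .
\]
Then $\tilde J$ has full column rank and $\|\tilde J^\dagger\|\le4/(3\sigma)$. Iterate $x_{k+1}=x_k-\tilde J^\dagger\tilde r(x_k)$. We have $r(x_k)=\bar J_k(x_k-x^*)$, where $\bar J_k$ is an average of Jacobians, and so
\[
x_{k+1}-x^*=\tilde J^\dagger\big[(\tilde J-\bar J_k)(x_k-x^*)+r(x_k)-\tilde r(x_k)\big].
\]
It follows that $\|x_k-x^*\|\le3^{-k}\|x_0-x^*\|+2\delta/\sigma$.

By \eqref{hardJ}, the problems \eqref{hard} are of this kind with $\sigma=1.99\epsilon$, and $\|J\|\le2.01\epsilon$. Take $\delta=10^{-6}\epsilon^2$. The above method reduces their residual from $1$ to $3\delta$ with $2n+O(\ln(1/\delta))$ evaluations. By Lemma \ref{lowdet}, a deterministic algorithm needs $e^{cn}-2$ evaluations to bring it below $1-\delta$.
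\end{example}

\section{Worst-case complexity without noise}\label{sec5}

In this section, we let $\delta=0$. Stationary points are then easy to find deterministically, and we ask for the global minimizer. We consider residuals that are Lipschitz stable. This is a common hypothesis in inverse problems, under which Alberti and Santacesaria \cite{AS} obtained global convergence by first searching a lattice.

\begin{assumption}\label{ass2}
We have $x_0=0$, the residual has a zero $x^*$, and for some $0<\omega\le\frac16$,
\[
\|x-z\|\le\|r(x)-r(z)\|\le\sqrt{1+\omega^2}\,\|x-z\|,\qquad\forall x,z\in\R^n .
\]
\end{assumption}

Such a map can turn directions only at a logarithmic rate as the scale changes. This phenomenon, and the logarithmic spirals that exhibit it, go back to John \cite{John}; see Matou\v skov\'a \cite{Mat} for high dimensions. We need the following form.

\begin{lemma}\label{angle}
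Suppose that Assumption \ref{ass2} holds. For $x,z\in\R^n$, $w\ne0$ and $s>0$, the angle between $r(z+sw)-r(z)$ and $r(x+w)-r(x)$ is at most
\[
\omega\Big(|\ln s|+\frac12+\frac\pi2\sqrt{2+2\|z-x\|^2/\|w\|^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $\xi(\ell)=(r(z+e^\ell w)-r(z))/(e^\ell\|w\|)$ and write $\xi=e^\eta v$ with $\|v\|=1$. Then $0\le\eta\le\omega^2/2$. Since $\xi+\xi'=J(z+e^\ell w)w/\|w\|$ and $v^Tv'=0$,
\[
(1+\eta')^2+\|v'\|^2=e^{-2\eta}\|\xi+\xi'\|^2\le1+\omega^2 .
\]
Hence $\|v'\|^2\le\omega^2-2\eta'$, and
\[
\|v'\|\le\frac{\omega^2+\|v'\|^2}{2\omega}\le\omega-\frac{\eta'}\omega .
\]
Integrating between $0$ and $\ln s$, we see that the angle between $r(z+sw)-r(z)$ and $r(z+w)-r(z)$ is at most $\omega(|\ln s|+\frac12)$.

Now let $b_1=r(x)$, $b_2=r(x+w)$, $b_3=r(z+w)$, $b_4=r(z)$ and $b_5=b_1$. Euler's quadrilateral identity, Assumption \ref{ass2} and the parallelogram law give
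\begin{align*}
\|(b_3-b_4)-(b_2-b_1)\|^2&=\sum_{i=1}^4\|b_{i+1}-b_i\|^2-\|b_3-b_1\|^2-\|b_4-b_2\|^2\\
&\le\omega^2(2\|w\|^2+2\|z-x\|^2).
\end{align*}
Two vectors of norm at least $\|w\|$ at distance $\Delta$ make an angle of at most $\frac\pi2\Delta/\|w\|$. Adding the two angles completes the proof.
\end{proof}

The mean of \eqref{OSS} is an average of difference quotients over chords of length about $\gamma/\sqrt n$. By Lemma \ref{angle}, these chords have not turned much if $\omega\ln n$ is small, although the exact Jacobian may have.

\begin{lemma}\label{lin}
Suppose that Assumption \ref{ass2} holds with $\omega\le1/(\ln n+12)$. There is an absolute constant $\lambda\ge1$ such that LM-R with $q=n$, $\epsilon_0=0$ and $\gamma_k=\|r(x_k)\|$ satisfies
\[
\E\|x_k-x^*\|^2\le\Big(1-\frac1{4\lambda}\Big)^k\|x_0-x^*\|^2 .
\]
Here the iterates stay at $x^*$ if they reach it.
\end{lemma}

\begin{proof}
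Condition on $x=x_k\ne x^*$. Put $w=x^*-x$, $\hat w=w/\|w\|$ and $\gamma=\gamma_k$, so that $\|w\|\le\gamma\le\sqrt2\|w\|$. Let $u$ be uniform on the unit sphere, $t=u^T\hat w$ and $u'=u-2t\hat w$. Both $u\mapsto-u$ and $u\mapsto u'$ preserve the law of $u$ and reverse $t$. Hence \eqref{OSS} gives
\[
\E J_k\hat w=n\,\E[t\,y(u)]=\E[nt^2\xi_u],\qquad\xi_u=\frac{r(x+\gamma u)-r(x+\gamma u')}{2\gamma t}.
\]
Here $\xi_u=(r(z+sw)-r(z))/(s\|w\|)$, where $\|z-x\|=\gamma$ and $s=2\gamma|t|/\|w\|\in[2|t|,3|t|]$. By Lemma \ref{angle}, the angle $\theta_u$ between $\xi_u$ and the unit vector $b=-r(x)/\gamma$ satisfies
\[
\theta_u\le\omega\big(\ln(1/|t|)+\ln3+\tfrac12+\tfrac\pi2\sqrt6\big)\le\omega(\ln(1/|t|)+6).
\]
Since $1\le\|\xi_u\|\le\sqrt2$, we have $b^T\xi_u\ge\|\xi_u\|(1-\theta_u)\ge1-\sqrt2\,\theta_u$. Moreover, $\E[nt^2]=1$. So Jensen's inequality gives $\E[nt^2\ln(nt^2)]\ge0$, that is, $\E[nt^2\ln(1/|t|)]\le\frac12\ln n$. Therefore
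\[
b^T\E J_k\hat w\ge1-\frac{\omega(\ln n+12)}{\sqrt2}\ge\frac14,
\]
and
\begin{equation}\label{corr}
-w^T\E g_k=\gamma\|w\|\,b^T\E J_k\hat w\ge\tfrac14\|w\|^2 .
\end{equation}

The LM equation implies $\|d_k\|\le\|g_k\|/\lambda$ and $\|d_k+g_k/\lambda\|\le\|J_k\|^2\|g_k\|/\lambda^2$. Also $\|g_k\|\le\sqrt2\|J_k\|\|w\|$. Together with \eqref{corr}, this yields
\[
\E\|w-d_k\|^2\le\Big(1-\frac1{2\lambda}+\frac{\E[2\sqrt2\|J_k\|^3+2\|J_k\|^2]}{\lambda^2}\Big)\|w\|^2 .
\]
The map $y$ is odd and $\sqrt2$-Lipschitz, and $\|J_k\|=\|y(U)\|$. By Lemma \ref{key}, the expectation on the right is at most an absolute constant $C_1\ge1$. Take $\lambda=4C_1$.
\end{proof}

For the lower bound, a slow spiral takes over the role that the noise played in Lemma \ref{lowdet}.

\begin{lemma}\label{spiral}
Let $0<\omega\le\frac16$. Consider a deterministic algorithm that receives the value and all derivatives of $r$ at each evaluated point, and whose budget satisfies $N+2\le e^{n\omega^4/18432}$. There is $r:\R^n\to\R^{n+1}$ as in Assumption \ref{ass2}, with a $Ce^{4\pi/\omega}$-Lipschitz Jacobian, such that $\|r(p)\|\ge\|r(0)\|$ at every evaluated point $p$ and at the output.
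\end{lemma}

\begin{proof}
Put $a=\omega/4$, $\tau=\omega^2/48$, $\sigma=1-\omega^2/8$ and $t_0=e^{-\pi/a}$. Fix a smooth function $H$ with $H=0$ on $(-\infty,0]$, $H=1$ on $[1,\infty)$ and $0\le H'\le2$. Define $\Gamma:\R\to\mathbb C$ by $\Gamma(0)=0$ and
\[
\Gamma(t)=t\,e^{i\Phi(\ln|t|)},\qquad\Phi(\ell)=\frac\pi2H\Big(1+\frac{a\ell}\pi\Big).
\]
Then $\Gamma(t)=t$ for $|t|\le t_0$, $\Gamma(1)=i$ and $0\le\Phi'\le a$. Differentiating gives $|\Gamma'|\le\sqrt{1+a^2}$ and $|\Gamma''|\le C/t_0$.

If $s$ and $t$ have the same sign, then $|\Gamma(t)-\Gamma(s)|\ge|t-s|$ because $|\Gamma(t)|=|t|$. For $s,t>0$, the inequality $st\ln^2(t/s)\le(t-s)^2$ gives
\[
|\Gamma(t)-\Gamma(-s)|^2=(t+s)^2-4st\sin^2\frac{\Phi(\ln t)-\Phi(\ln s)}2\ge(1-a^2)(t+s)^2 .
\]
Thus $\Gamma$ multiplies all distances by factors in $[\sqrt{1-a^2},\sqrt{1+a^2}]$.

Run the algorithm on $\bar r(x)=\sigma^{-1}(x,1)$, and let $X$ consist of $0$, the evaluated points and the output. Since $|X|\le e^{n\tau^2/8}$, Lemma \ref{flat} applies with $h=t_0/2$. Define
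\[
r(x)=\sigma^{-1}\Big(Px+\big[\psi(x)+\operatorname{Re}\Gamma(t(x))\big]w,\ \ 1-\operatorname{Im}\Gamma(t(x))\Big).
\]
Then $r=\bar r$ wherever $|t(x)|\le t_0$, and so in a neighborhood of $X$. Hence the run does not change, and $\|r(p)\|\ge\sigma^{-1}=\|r(0)\|$ on $X$. Since $\psi(w)=0$ and $t(w)=1$, we have $r(w)=0$. The bounds on $\Gamma'$, $\Gamma''$ and $\nabla\psi$ show that $J$ is $(C/t_0)$-Lipschitz.

It remains to check the inequalities in Assumption \ref{ass2}. Let $\Delta$ denote the increment between two points $x$ and $z$. Put $\alpha=\|P(x-z)\|$ and $\beta=|w^T(x-z)|$. Then
\[
\sigma^2\|\Delta r\|^2=\alpha^2+|\Delta\psi+\Delta(\Gamma\circ t)|^2,\qquad|\Delta\psi|\le\tau\alpha,\qquad\big||\Delta t|-\beta\big|\le\tau\alpha .
\]
Consequently,
\[
\sqrt{1-a^2}\,\beta-3\tau\alpha\le|\Delta\psi+\Delta(\Gamma\circ t)|\le\sqrt{1+a^2}\,\beta+3\tau\alpha .
\]
By the triangle inequality in the plane,
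\[
\sigma\le\sqrt{1-a^2}-3\tau\le\frac{\sigma\|\Delta r\|}{\|x-z\|}\le\sqrt{1+a^2}+3\tau\le1+\frac{\omega^2}8 .
\]
Finally, $(1+\omega^2/8)/\sigma\le1+\frac27\omega^2\le\sqrt{1+\omega^2}$.
\end{proof}

The next lemma shows that the exponent $n\omega^4$ is sharp.

\begin{lemma}\label{detup}
Suppose that Assumption \ref{ass2} holds. There is a deterministic derivative-free algorithm that halves the residual norm with at most $Cn^2e^{Cn\omega^4}$ evaluations.
\end{lemma}

\begin{proof}
Let $q=\min\{n,\lfloor(36\omega^2)^{-2}\rfloor\}$ and $S=S_1\cup\dots\cup S_q$. At a point $x\ne x^*$, put $w=x^*-x$ and $\gamma=\|r(x)\|$. For a unit vector $v$, let
\[
G(v)=-\gamma^{-2}\,r(x)^T(r(x+\gamma v)-r(x)).
\]
Apply the law of cosines to the triangle $x$, $x+\gamma v$, $x^*$ and to its image under $r$. The squared sides of the image exceed the original ones by a factor between $1$ and $1+\omega^2$. This gives $|G(v)-v^Tw/\gamma|\le2\omega^2$.

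The projection of $w$ onto some $E_j$ has norm at least $\|w\|/\sqrt q\ge\gamma/\sqrt{2q}$. So some $v\in S$ has $v^Tw/\gamma\ge7/(8\sqrt{2q})$. A maximizer $\bar v$ of $G$ on $S$ therefore satisfies
\[
\frac{\bar v^Tw}\gamma\ge\frac7{8\sqrt{2q}}-4\omega^2\ge\frac1{2\sqrt q}.
\]
The step $d=\gamma\bar v/(2\sqrt q)$ gives $\|w-d\|^2\le\|w\|^2-\gamma^2/(4q)\le(1-\frac1{4q})\|w\|^2$. Thus $Cq$ steps halve the residual norm. Each takes at most $1+q\,5^{\lceil n/q\rceil}$ evaluations, and $\lceil n/q\rceil\le1+Cn\omega^4$.
\end{proof}

These lemmas give the second main result.

\begin{theorem}\label{sep}
There is an absolute constant $C_0$ with the following property. Consider the problems that satisfy Assumption \ref{ass2} with $\omega=1/(\ln n+12)$ and have a $C_0n^{13}$-Lipschitz Jacobian.

{\rm(i)} For $\epsilon,\zeta\in(0,\frac12]$, LM-R with the estimator \eqref{OSS} finds $x$ with $\|r(x)\|\le\epsilon\|r(x_0)\|$ after $O(n\ln\frac1{\epsilon\zeta})$ evaluations, with probability at least $1-\zeta$.

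{\rm(ii)} As $n\to\infty$, the least budget with which a deterministic algorithm halves the residual norm on all these problems is $\exp(\Theta(n/\ln^4n))$. This holds both with and without exact derivatives.
\end{theorem}

\begin{proof}
By Lemma \ref{lin} and Markov's inequality,
\[
\P(\|r(x_k)\|>\epsilon\|r(x_0)\|)\le2\epsilon^{-2}e^{-k/(4\lambda)} .
\]
Each iteration takes $2n+1$ evaluations, which proves (i). Part (ii) follows from Lemmas \ref{spiral} and \ref{detup}, because $e^{4\pi/\omega}\le Cn^{13}$.
\end{proof}

\begin{remark}
A small amount of randomness does not suffice. If the seed takes at most $M$ values, let $X$ collect the points of all $M$ runs. Lemmas \ref{lowdet} and \ref{spiral} then give one problem on which every run fails to solve \eqref{prob}, with $N+2$ replaced by $M(N+1)+1$.

This applies to the variant in \cite{CF} that draws each frame from a pool of ten, for which $k$ iterations give $M=10^k$. For large $n$ and every fixed pool, there is a problem as in Theorem \ref{sep} on which this variant makes no progress for $cn/\ln^4n$ iterations. With new frames, LM-R halves the residual norm in $O(1)$ iterations with probability at least $\frac23$.
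\end{remark}

\end{document}
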